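# The Price of Local Ratio Estimation in Federated Learning under Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated importance-weighted empirical risk minimization (FTW-ERM), each client estimates a density ratio from its own training covariates and shared test covariates. We determine how far better ratio estimation can take this design. We consider $K$ clients with $n$ samples each, $\beta$-Hölder training densities on $[0,1]^d$ bounded above and below, a known bounded test density, and weights that do not use the labels. The task is one-parameter least squares with bounded labels and an arbitrary regression function. For large $n$ and $\log K$ at most a small multiple of $n^{\beta/(2\beta+d)}$, the minimax excess risk has order
$$\frac1{Kn}+n^{-2\beta/d}\quad\text{for nonnegative weights},\qquad \frac1{Kn}+(Kn^2)^{-2\beta/(2\beta+d)}\quad\text{for signed weights}.$$
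Nonnegative local weights thus have an error floor that further clients do not lower in this range, and signed weights remove it. Neither kind attains the oracle rate $1/(Kn)$ unless $K\lesssim n^{2\beta/d-1}$. The lower bounds hold even when all clients have the same training distribution.

## 1 Introduction

Ramezani-Kebrya et al. (2023) proposed FTW-ERM for federated learning (FL) when training and test covariates differ within and across clients. The server distributes a shuffled pool of unlabelled test samples. Each client fits a nonnegative model of the ratio between the pooled test density and its own training density. The clients then jointly minimize the weighted empirical risk. Training covariates stay private throughout ratio estimation.

That paper proves consistency with the true ratios, bounds each client's ratio estimation error, and compares weighted and unweighted ridge regression with the true ratios. It does not bound the excess risk with estimated ratios. It also expresses the expectation that better ratio estimators will make the approach useful in cross-device FL, where clients are numerous and small.

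This leaves three questions:

1. Can many clients compensate for the small sample from which each ratio is estimated?
2. Does it matter that the ratio models are nonnegative?
3. For how many clients can estimated ratios be as good as the true ones?

We answer them by optimizing over all ways of computing the weights locally from covariates. Take, for example, twice differentiable densities in dimension four and $\log K\ll n^{1/4}$. The true ratios give excess risk of order $1/(Kn)$. The best nonnegative local weights give $1/n$, as if there were one client. The best signed local weights give $1/(n\sqrt K)$.

### 1.1 Technical challenges and contributions

Standard tools leave three difficulties.

1) The obstruction is not a lack of information. In our hard instances the clients are identically distributed, and for $\beta\ge d/2$ pooled covariates give the oracle rate. A testing argument on the full data cannot detect the loss.

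2) ERM is invariant under a common rescaling of the weights. Dividing by the total weight couples the clients, and a client may exploit this by abstaining or by dominating the others. A lower bound on the bias of one client's ratio estimate is therefore insufficient.

3) Matching the lower bounds requires reciprocal density estimates with very small bias. They must be positive at every smoothness level in one case, and resolve scales finer than the spacing of the sample in the other.

Our contributions are as follows.

- We prove a trace inequality for normalized local weights and deduce both lower bounds from it. Rules may differ between clients, share randomness, and produce unbounded weights.
- We construct two estimators that match these bounds up to constants, with no logarithmic loss, for large $n$ and the range of $K$ given in the abstract (Theorems 1 and 2). They allow different training densities on different clients.
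- We give an exact version of the obstruction for $m$ categories and infinitely many clients. If $n<m$, a fraction $(m-n)/(m-1)$ of some small shift survives nonnegative reweighting (Proposition 1).

### 1.2 Related work

**Federated learning.** FTW-ERM combines importance weighting (Shimodaira, 2000) with the ratio estimator of Kato and Teshima (2021). Federated inverse probability weighting with parametric propensity models is studied by Xiong et al. (2021). It is well known that averaging local estimators does not average out their bias (Zhang et al., 2013; Arjevani and Shamir, 2015; Tepavčević et al., 2026). Chen and Peng (2021) analyze the corresponding effect for block averages of symmetric statistics. Here the model is trained jointly and only the weights are local. To our knowledge, minimax rates for this design have not been published.

**Importance weighting and ratio estimation.** For a single source sample, Delyon and Portier (2016) study kernel weights, and Lin et al. (2023) study nearest neighbour weights. Holzmann and Meister (2024) obtain mean squared error $n^{-1}+n^{-2\alpha/d}$ for an $\alpha$-smooth regression function and a rough density. We assume smoothness of the density instead. Holzmann and Meister (2026) obtain optimal pointwise rates for ratio estimation. With many clients the bias of the ratio matters much more than its pointwise variance, so those rates do not answer our questions. Chen and Feng (2026) prove a limitation of nonnegative weights for support vector machines with reversed source labels, a mechanism that covariate shift excludes.

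**Higher-order estimation and lower bounds.** At $K=1$, our signed exponent agrees with that of Robins et al. (2008, 2009) when outcome smoothness is set to zero. We do not claim that exponent as new, and truncating products of multiresolution kernels is their idea. Our product formula is a fixed-sample relative of the Poisson estimator (Beskos et al., 2006); see Jacob and Thiery (2015) on nonnegative unbiased estimation. The integration by parts in our lower bounds follows the score attack of Cai et al. (2023). We also use decoupling by a random partition (de la Peña and Giné, 1999).

**Notation.** We write $s=\beta/d$. The constants $C$, $C_0$, $c_0$, $c_1$, $c_*$, $n_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $(d,\beta,a,b,H)$ below. These symbols hide no logarithms.

## 2 Covariate shift and local weighting for FL

### 2.1 Problem setting

Fix $\beta>0$, $0<a<1<b$ and $H>1$. The Hölder norm $\|p\|_\beta$ on $[0,1]^d$ is the largest sup norm of a derivative of order at most $l=\lceil\beta\rceil-1$, plus the largest $(\beta-l)$-Hölder seminorm of a derivative of order $l$. Let $\mathcal P$ be the set of densities with $a\le p\le b$ and $\|p\|_\beta\le H$.

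Clients are independent. Client $k$ holds $n$ i.i.d. pairs $(x_{k,i},y_{k,i})$ with $x_{k,i}\sim p_k\in\mathcal P$ and $y_{k,i}\in[-1,1]$. The conditional law of $y$ given $x$ is the same on all clients and for test data, and is otherwise arbitrary. Write $f(x)=\mathbb E[y\mid x]$. Let $q$ be the average of the clients' test densities, and assume $0<q\le b$.

We fit a constant $\theta$ under squared loss. The average test risk is minimized at $\theta_*=\int fq$, and the excess risk of $\theta$ is $(\theta-\theta_*)^2$. This is the simplest misspecified model, and it already requires importance weighting.

### 2.2 Local rules

**Definition 1.** A *local rule* lets client $k$ compute weights $(w_{k,1},\dots,w_{k,n})$ as a measurable function of its covariates $X_k=(x_{k,i})_{i\le n}$, the density $q$, and a common random seed $\zeta$. The function may depend on $k$, $K$ and $n$. The seed is independent of the training data, and its law may depend on the test covariate densities only. With $W_k=\sum_iw_{k,i}$ and $S=\sum_kW_k$, we require $S\ne0$ almost surely.

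Put $\bar w_{k,i}=w_{k,i}/S$. Weighted ERM returns
$$\hat\theta=\arg\min_\theta\sum_{k,i}\bar w_{k,i}(y_{k,i}-\theta)^2=\sum_{k,i}\bar w_{k,i}y_{k,i}.$$
Let $\mathfrak R^\pm(K,n)$ be the infimum over local rules of the supremum of $\mathbb E(\hat\theta-\theta_*)^2$ over the instances of Section 2.1. Define $\mathfrak R^+(K,n)$ in the same way for rules with nonnegative weights.

The seed can contain private randomness and any number of unlabelled test samples. Hence FTW-ERM and its private variant FITW-ERM are nonnegative local rules whenever their total weight is positive. This holds for any nonnegative ratio model, Bregman divergence, and estimate of the ratio's supremum.

## 3 Ratio estimation with small bias

We describe the rules for one client with density $p$. Let $r=\lfloor(n-1)/2\rfloor$. The client sets aside $r$ pilot covariates $\tilde x_1,\dots,\tilde x_r$ and uses them to form an estimate $\rho$ of $1/p$. Each of $r$ other points $x$ receives weight $q(x)\rho(x)/r$. In the signed rule, one spare point receives the weight that makes the client's total equal to one. All remaining weights are zero.

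We use kernels $G_h$, $0<h\le1/2$, such that for all $p\in\mathcal P$ and all $x$,
$$|G_h(x,x')|\le C_0h^{-d}\mathbf 1\{\|x-x'\|_\infty\le h\},\qquad |G_hp(x)-p(x)|\le C_0h^\beta, \tag{3.1}$$
where $G_hp(x)=\int G_h(x,x')p(x')\,dx'$.

To construct them, take a polynomial $\psi$ on $[0,1]$ with integral one and vanishing moments of orders $1,\dots,l$, extended by zero. Set $G_h(x,x')=h^{-d}\prod_{j\le d}\psi(\pm(x'_j-x_j)/h)$, with the sign $+$ exactly when $x_j\le1/2$. Taylor's theorem gives (3.1).

Both estimators start from the identity
$$\frac{r+1}r\int_0^T\Big(1-\frac{tp}r\Big)^r dt=\frac{1-(1-Tp/r)^{r+1}}p. \tag{3.2}$$

### 3.1 A positive estimator

For a large constant $\Gamma$ and a small constant $c_1$, let $h(t)=(\Gamma t/r)^{1/d}$ and $T=c_1r$. Define
$$\Pi_t(x)=\prod_{j=1}^r\Big(1-\frac trG_{h(t)}(x,\tilde x_j)\Big),\qquad \rho^+(x)=\frac{r+1}r\int_0^T\Pi_t(x)\,dt. \tag{3.3}$$
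The bandwidth grows with $t$ fast enough to keep every factor positive, although the kernel may change sign.

### 3.2 A signed estimator

Let
$$h_\ell=2^{-\ell/d}\,r^{-1/(2\beta+d)},\qquad L=\Big\lceil\frac{\log_2(Kn)}{2s+1}\Big\rceil,\qquad T=\frac{\log(Kn)}a.$$
Put $D_0=G_{h_0}$ and $D_\ell=G_{h_\ell}-G_{h_{\ell-1}}$ for $\ell\ge1$. Let $\Pi_{t,\ell}(x)$ be the coefficient of $z^\ell$ in $\prod_{j=1}^rA_j(z)$, where
$$A_j(z)=1-\frac tr\sum_{\ell=0}^Lz^\ell D_\ell(x,\tilde x_j).$$
Define
$$\rho^\pm(x)=\frac{r+1}r\int_0^T\sum_{\ell=0}^L\Pi_{t,\ell}(x)\,dt. \tag{3.4}$$
The resolution increases with $K$. Each client accepts a larger variance, which the federation averages out, in return for a smaller bias.

## 4 Theoretical guarantees

The lower bounds are proved in Appendices A–C and the upper bounds in Appendices D–F. Proposition 1 is proved in Appendix G.

### 4.1 The error floor of nonnegative weights

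**Theorem 1.** Let $\Lambda=\min\{n,\log(2K)\}$. For all $K\ge1$ and $n\ge n_0$,
$$\frac1{Kn}+\min\{n^{-2\beta/d},\Lambda^{-2}\}\ \lesssim\ \mathfrak R^+(K,n)\ \lesssim\ \frac1{Kn}+n^{-2\beta/d}.$$
The upper bound is attained by (3.3). The bounds match when $\log K\lesssim n^{\beta/d}$, and for every $K$ when $\beta\ge d$.

**Remark 1.**

1) The lower bound uses identical training densities and uniform test densities. If such clients pooled their covariates, the theorem with $(1,Kn)$ in place of $(K,n)$ would give risk $O((Kn)^{-1}+(Kn)^{-2\beta/d})$. The floor is therefore caused by locality.

2) Suppose all client totals $W_k$ lie in a fixed interval $[w_-,w_+]\subset(0,\infty)$. Then the risk is $\gtrsim(nw_+/w_-)^{-2\beta/d}$ for every $K$ and $\beta$ (Appendix B). This covers ratio models bounded away from zero and infinity, as well as clients that normalize their own weights.

### 4.2 The benefit and the limit of signed weights

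**Theorem 2.** For all $K,n\ge1$,
$$\mathfrak R^\pm(K,n)\ \gtrsim\ \frac1{Kn}+(Kn^2)^{-2\beta/(2\beta+d)}.$$
If $n\ge n_0$ and $\log K\le c_*n^{\beta/(2\beta+d)}$, the rule (3.4) attains this bound up to a constant.

**Corollary 1.** For $n\ge n_0$, a local rule with worst-case excess risk $O(1/(Kn))$ exists if and only if $K=O(n^{2\beta/d-1})$. In that case nonnegative weights suffice.

*Proof.* Each of the inequalities $(Kn^2)^{-2s/(2s+1)}\lesssim1/(Kn)$ and $n^{-2s}\lesssim1/(Kn)$ is equivalent to $K\lesssim n^{2s-1}$. Apply the lower bound of Theorem 2 and the upper bound of Theorem 1. ∎

**Remark 2.**

1) Signed weights do not move the threshold in Corollary 1. Beyond it, and within the range of Theorem 2, their risk decreases as $K^{-2\beta/(2\beta+d)}$ while that of nonnegative weights stays at the floor.

2) Our weights do not depend on the task. Replacing $y$ by a loss bounded by one shows that, for any fixed predictor, the weighted empirical risk estimates the test risk with the same mean squared error bounds.

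3) If $q$ is replaced by an independent density estimate $\hat q$ with $0<\hat q\le b$, conditioning on $\hat q$ adds a term $C\,\mathbb E\|\hat q-q\|_1^2$ to the upper bounds. The lower bounds are unaffected.

### 4.3 One-hot case

The mechanism is exact when covariates take $m\ge2$ values. Let $q$ be uniform. Suppose all clients have the same positive training law $p$ and apply the same deterministic, nonnegative rule, which is not identically zero. Let $V_c$ be a client's weight on category $c$, and let $W=\sum_cV_c$. As $K\to\infty$, the normalized weighted distribution converges almost surely to $\nu(p)=\mathbb E_pV/\mathbb E_pW$.

**Proposition 1.** If $n\ge m$, some rule has $\nu(p)=q$ for all positive $p$. If $n<m$ and $\nu(q)=q$, the differential of $\nu$ at $q$, acting on the tangent space of the simplex, has operator norm at least $(m-n)/(m-1)$. Some rule attains this value.

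A client can put weight only on a category that it has observed. This makes the weight of each category respond to its training probability, and $n$ observations can offset only $n$ of these $m$ responses. Theorem 1 applies the same count to $m\asymp n$ small cubes.

## 5 Conclusions and future work

We have determined the minimax excess risk of locally weighted ERM for one-parameter least squares over Hölder training densities, for large $n$ and up to stretched-exponentially many clients. In this range, no improvement of a nonnegative local ratio estimator removes the floor $n^{-2\beta/d}$. Signed weights remove it, and their gain in $K$ is exactly the one in Theorem 2.

The results have limits. They do not cover weights that use labels or protocols that exchange information about training covariates. Our estimators require the class parameters, and signed weights can make the objective nonconvex for richer models. We have not determined the signed rate beyond the range of Theorem 2, nor whether the term $\Lambda^{-2}$ in Theorem 1 can be removed for $\beta<d$. It would be interesting to know how many broadcast bits about the training covariates are needed to recover the oracle rate.

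## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- A. Beskos, O. Papaspiliopoulos, G. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv preprint, 2023.
- A. Chen and Y. Feng. Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876, 2026.
- S. X. Chen and L. Peng. Distributed statistical inference for massive data. *Ann. Statist.*, 2021.
- V. de la Peña and E. Giné. *Decoupling*. Springer, 1999.
- B. Delyon and F. Portier. Integral approximation by kernel smoothing. *Bernoulli*, 2016.
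- H. Holzmann and A. Meister. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494, 2024.
- H. Holzmann and A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.
- P. Jacob and A. Thiery. On nonnegative unbiased estimators. *Ann. Statist.*, 2015.
- M. Kato and T. Teshima. Non-negative Bregman divergence minimization for deep direct density ratio estimation. *ICML*, 2021.
- Z. Lin, P. Ding and F. Han. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica*, 2023.
- A. Ramezani-Kebrya, F. Liu, T. Pethick, G. Chrysos and V. Cevher. Federated learning under covariate shifts with generalization guarantees. *TMLR*, 2023.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.
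- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
- H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference*, 2000.
- P. Tepavčević, D. Jakovetić and M. Savić. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700, 2026.
- R. Xiong et al. Federated causal inference in heterogeneous observational data. arXiv:2107.11732, 2021.
- Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

## Appendix A. A trace inequality

Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$. Let $m$ be a $d$-th power of an integer. Partition $[0,1]^d$ into $m$ equal cubes, and let $\phi_c$ be the copy of $\phi$ rescaled to cube $c$, with unchanged height. For $\sigma\in[-1,1]^m$, put
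$$g_\sigma=\sum_c\sigma_c\phi_c,\qquad \epsilon=c_0m^{-s},\qquad p_\sigma=\frac{e^{\epsilon g_\sigma}}{\int e^{\epsilon g_\sigma}}.$$
Since $\|g_\sigma\|_\beta\lesssim m^s$, a small $c_0\le1$ ensures $p_\sigma\in\mathcal P$ and $p_\sigma\le2$. All clients have training density $p_\sigma$, and all test densities are uniform.

Fix a local rule with worst-case risk $\delta^2<\infty$. Write
$$\nu(g)=\sum_{k,i}\bar w_{k,i}\,g(x_{k,i}),\qquad \nu_c=\nu(\phi_c),\qquad u=\int\phi_c.$$
For every $\sigma$ and every measurable $g$ with $|g|\le1$,
$$\mathbb E_\sigma\Big(\nu(g)-\int g\Big)^2\le\delta^2,\qquad \mathbb E_\sigma\sum_{k,i}\bar w_{k,i}^2\le\delta^2,\qquad \mathbb E_\sigma\sum_c(\nu_c-u)^2\le\delta^2. \tag{A.1}$$
The first inequality uses the labels $y=g(x)$. The second uses labels that are independent uniform signs. The third follows by averaging the first over $g=g_\tau$ with $\tau$ uniform on $\{\pm1\}^m$.

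Because $\sum\bar w_{k,i}=1$, the second inequality gives $\delta^2\ge1/(Kn)$. This is the first term of both lower bounds.

Now draw $\sigma$ uniformly from $[-1,1]^m$, and let $\mathbb E$ include this draw. Put $\omega_c=(1-\sigma_c^2)/2$ and $\langle v,v'\rangle=\sum_c\omega_cv_cv'_c$. The notation $\|v\|$ still means the unweighted Euclidean norm. Let $\mu_c=\int\phi_cp_\sigma$, and define vectors in $\mathbb R^m$ by
$$V_{k,c}=\sum_iw_{k,i}\phi_c(x_{k,i}),\qquad N_{k,c}=\sum_i\phi_c(x_{k,i}),\qquad Z_{k,c}=N_{k,c}-n\mu_c.$$
Finally, let
$$M_{k,i}=\sum_c\omega_c\phi_c(x_{k,i})\Big(\sum_{i'\ne i}\phi_c(x_{k,i'})-n\mu_c\Big),$$
$$\Delta_{\rm in}=\sum_{k,i}\bar w_{k,i}M_{k,i},\qquad \Delta_{\rm out}=\frac1S\sum_{k\ne j}\langle V_k,Z_j\rangle.$$
These measure interactions within clients and between clients, respectively.

**Lemma 1.** With $\kappa=\frac13\int\phi^2$,
$$\kappa\le\frac{2\delta}\epsilon-\mathbb E\Delta_{\rm in}-\mathbb E\Delta_{\rm out}.$$

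*Proof.* Let $F_c(\sigma)=\mathbb E_\sigma\nu_c$. The variable $\nu_c$ is integrable by (A.1). The likelihood and its derivatives are bounded for fixed $K,n,m$, so we may differentiate under the integral:
$$\frac{\partial F_c}{\partial\sigma_c}=\epsilon\,\mathbb E_\sigma\Big[\nu_c\sum_jZ_{j,c}\Big].$$
Integration by parts on $[-1,1]$ gives $\mathbb E[\sigma_cF_c]=\mathbb E[\omega_c\,\partial F_c/\partial\sigma_c]$. Also $\mathbb E\int g_\sigma=0$. Thus (A.1) yields
$$\delta\ge\mathbb E\,\nu(g_\sigma)=\epsilon\,\mathbb E\Big[\frac1S\sum_{k,j}\langle V_k,Z_j\rangle\Big]=\epsilon\,\mathbb E\Big[\nu\Big(\sum_c\omega_c\phi_c^2\Big)+\Delta_{\rm in}+\Delta_{\rm out}\Big].$$
By (A.1) and $\mathbb E\omega_c=1/3$, the first term in the last bracket has expectation at least $\kappa-\delta$. Use $\epsilon\le1$ to conclude. ∎

## Appendix B. Proof of the lower bound in Theorem 1

Choose $\phi\ge0$, and suppose the weights are nonnegative. Then $0\le\mu_c\le2/m$, so $M_{k,i}\ge-2n/m$. It follows that
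$$-\Delta_{\rm in}\le2n/m. \tag{B.1}$$

**Resampling one client.** Given $\sigma$ and $\zeta$, let $X'_1,\dots,X'_K$ be independent copies of $X_1,\dots,X_K$. Primes denote quantities computed from the copies with the same rule and seed. Let $V_{-j}=\sum_{k\ne j}V_k$ and $S^{(j)}=S-W_j+W'_j$. Note that $0<S^{(j)}\le S+W'_j$ almost surely.

Since $N'_j$ has conditional mean $n\mu$, exchanging $X_j$ and $X'_j$ gives
$$\mathbb E\frac{\langle V_{-j},Z_j\rangle}S=\mathbb E\frac{\langle V_{-j},N_j-N'_j\rangle}S=\mathbb E\Big[\langle V_{-j},N'_j\rangle\Big(\frac1{S^{(j)}}-\frac1S\Big)\Big].$$
We have
$$\frac1{S^{(j)}}-\frac1S\ge-\frac1S\cdot\frac{W'_j}{S+W'_j},\qquad 0\le\frac{\langle V_{-j},N'_j\rangle}S\le Y_j:=\sum_c\nu_cN'_{j,c}.$$
Summing over $j$,
$$-\mathbb E\Delta_{\rm out}\le\mathbb E\sum_jY_j\frac{W'_j}{S+W'_j}\le\mathbb E\big[J\max_jY_j\big],\qquad J=\sum_j\frac{W'_j}{S+W'_j}. \tag{B.2}$$

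**The bound $\mathbb EJ^2\le3$.** Given all the data, run $2K$ independent exponential clocks with rates $W_j$ and $W'_j$. A clock of rate zero never rings. Let $\tilde J$ count the primed clocks that ring before the first unprimed one. Then $J$ is the conditional mean of $\tilde J$.

Given only $\sigma$ and $\zeta$, the $K$ pairs of ringing times are independent, and each pair is exchangeable. Condition further on the unordered pairs. The event $\tilde J\ge i$ requires the first $i$ rings to come from distinct pairs and all to be primed. It therefore has probability at most $2^{-i}$. Hence
$$\mathbb EJ^2\le\mathbb E\tilde J^2\le\sum_{i\ge1}(2i-1)2^{-i}=3.$$

**The maximum.** Condition on $\sigma$, $\zeta$ and the unprimed data, and let $\nu_{\max}=\max_c\nu_c$. If $\nu_{\max}=0$, all $Y_j$ vanish. Otherwise $Y_j$ is a sum of $n$ independent terms in $[0,\nu_{\max}]$. Its mean is at most $2n/m$, because $\sum_c\nu_c\le1$.

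The inequality $e^v\le1+2v$ on $[0,1]$ bounds the conditional mean of $e^{Y_j/\nu_{\max}}$ by $e^{4n/(m\nu_{\max})}$. A union bound then shows that, with conditional probability at least $1-e^{-t}$,
$$\max_jY_j\le4n/m+\nu_{\max}(\log K+t).$$
Also $Y_j\le n\nu_{\max}$. So the conditional $L^2$ norm of $\max_jY_j$ is at most $4n/m+3\Lambda\nu_{\max}$.

By (A.1), $\|\nu_{\max}\|_{L^2}\le1/m+\delta$. Since $\Lambda\le n$, the Cauchy–Schwarz inequality in (B.2) gives
$$-\mathbb E\Delta_{\rm out}\le\sqrt3\,(7n/m+3\Lambda\delta).$$

**Conclusion.** Lemma 1 and (B.1) now give
$$\kappa\le2\delta m^s/c_0+15n/m+6\Lambda\delta.$$
Choose the smallest admissible $m\ge30n/\kappa$. Then $m\asymp n$, and $\delta\gtrsim\min\{n^{-s},\Lambda^{-1}\}$. ∎

For Remark 1(2), use $W'_j/(S+W'_j)\le w_+/(Kw_-)$ and $\mathbb EY_j\le2n/m$ in the middle expression of (B.2). This gives $-\mathbb E\Delta_{\rm out}\le2(w_+/w_-)n/m$. Now take $m$ to be a large multiple of $nw_+/w_-$.

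## Appendix C. Proof of the lower bound in Theorem 2

Choose $\phi$ with $\int\phi=0$, so that $u=0$. We use repeatedly that $\int\phi_c^2p_\sigma\le2/m$.

**Within clients.** Given $x_{k,i}$ in cube $c$, the bracket in $M_{k,i}$ has mean $-\mu_c$ and variance $(n-1)\operatorname{Var}\phi_c$. Thus $\mathbb EM_{k,i}^2\le2n/m$. By Cauchy–Schwarz and (A.1),
$$|\mathbb E\Delta_{\rm in}|\le\delta\sqrt{2Kn^2/m}.$$

**Between clients.** Let $I$ be an independent, uniformly random subset of the clients. Write $V_I=\sum_{k\in I}V_k$ and $Z_{I^c}=\sum_{j\notin I}Z_j$. Then
$$\Delta_{\rm out}=4\,\mathbb E_I\Big[\frac{\|V_I\|}S\,\xi_I\Big],\qquad \xi_I=\frac{\langle V_I,Z_{I^c}\rangle}{\|V_I\|},$$
with $\xi_I=0$ if $V_I=0$.

Condition on $\sigma$, $\zeta$, $I$ and the data of the clients in $I$. This fixes $V_I$, because the rule is local. The variable $\xi_I$ is then a sum of at most $Kn$ independent centred terms, each of variance at most $2/m$. Hence $\mathbb E\xi_I^2\le2Kn/m$.

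For the other factor,
$$\mathbb E_I\|V_I\|^2=\frac14\Big\|\sum_kV_k\Big\|^2+\frac14\sum_k\|V_k\|^2,\qquad \|V_k\|^2\le n\sum_iw_{k,i}^2.$$
Dividing by $S^2$ and using (A.1) gives
$$\mathbb E\big[\|V_I\|^2/S^2\big]\le(1+n)\delta^2/4\le n\delta^2/2.$$
Cauchy–Schwarz requires no independence between $S$ and $\xi_I$, and yields
$$|\mathbb E\Delta_{\rm out}|\le4\delta\sqrt{Kn^2/m}.$$

**Conclusion.** Lemma 1 gives
$$\kappa\le\delta\big(2m^s/c_0+6\sqrt{Kn^2/m}\big).$$
Taking $m\asymp(Kn^2)^{1/(2s+1)}$ proves $\delta\gtrsim(Kn^2)^{-s/(2s+1)}$. ∎

## Appendix D. From reciprocal estimates to excess risk

**Lemma 2.** Suppose that for all $p\in\mathcal P$, all $x$, and all deterministic $g$ with $|g|\le1$,
$$|\mathbb E\rho(x)-1/p(x)|\le B,\qquad \mathbb E\rho(x)^2\le U,\qquad \operatorname{Var}\int g\rho\le U/r.$$
Then the signed rule of Section 3 has risk $\lesssim B^2+U/(Kn)$. If $\rho>0$, the same holds for the nonnegative rule that omits the spare point.

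*Proof.* Let $\Theta_k=r^{-1}\sum_iq(x_{k,i})\rho_k(x_{k,i})y_{k,i}$, summed over the $r$ weighted points. Let $\Omega_k$ be the same sum with all labels replaced by one.

Given the pilot, $\Theta_k$ has mean $\int qfp_k\rho_k$ and variance at most $r^{-1}\int q^2\rho_k^2p_k$. Therefore $|\mathbb E\Theta_k-\theta_*|\le bB$ and $\operatorname{Var}\Theta_k\lesssim U/r$. The same bounds hold for $\Omega_k$, with target $1$. By independence of the clients, the averages $\bar\Theta$ and $\bar\Omega$ have mean squared errors $\lesssim B^2+U/(Kn)$.

If $\rho>0$, then $\hat\theta=\bar\Theta/\bar\Omega\in[-1,1]$, so $|\hat\theta-\bar\Theta|\le|1-\bar\Omega|$.

For the signed rule, $S=K$ and
$$\hat\theta=\bar\Theta+\frac1K\sum_k(1-\Omega_k)y_k^\circ,$$
where the spare label $y_k^\circ$ is independent of $\Omega_k$. The summands are independent, with means at most $bB$ in absolute value and second moments $\lesssim B^2+U/r$. The claim follows in both cases. ∎

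We need two further facts. Assume $r\ge4$ from now on.

First, suppose $C_0h^\beta\le a/4$ and $2bt\le r$. Then $G_hp\in[3a/4,2b]$, and the mean value theorem gives
$$\big|(1-tG_hp/r)^r-(1-tp/r)^r\big|\le C_0th^\beta e^{-at/4}. \tag{D.1}$$

Second, we use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $F$ is a square-integrable function of independent variables and $F^{-j}$ does not depend on the $j$-th one, then
$$\operatorname{Var}F\le\sum_j\mathbb E(F-F^{-j})^2.$$
Below, a superscript $-j$ means that the $j$-th factor of a product is omitted.

## Appendix E. Proof of the upper bound in Theorem 1

Take $\Gamma=\max\{2C_0,\,2^{d+1}bC_0^2/a\}$. Choose $c_1$ so that $h(T)\le1/2$, $C_0h(T)^\beta\le a/4$ and $2bc_1\le1$.

By (3.1), $|tG_{h(t)}/r|\le C_0/\Gamma\le1/2$, so $\rho^+>0$. Each factor in (3.3) has second moment at most
$$1-\frac{3at}{2r}+\frac{t^2}{r^2}\,2^dbC_0^2h(t)^{-d}\le1-\frac{at}r.$$
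Thus $\Pi_t(x)$ and $\Pi_t^{-j}(x)$ have $L^2$ norm at most $e^{-at/4}$. Integrating over $t$ gives $\mathbb E\rho^+(x)^2\lesssim1$.

Since $\mathbb E\Pi_t=(1-tG_{h(t)}p/r)^r$, equations (3.2) and (D.1) give
$$B\lesssim\int_0^\infty t\,(t/r)^se^{-at/4}\,dt+e^{-aT}\lesssim n^{-s}.$$

For $|g|\le1$,
$$\int g\,(\Pi_t-\Pi_t^{-j})=-\frac tr\int g(x)\,G_{h(t)}(x,\tilde x_j)\,\Pi_t^{-j}(x)\,dx.$$
Condition on $\tilde x_j$ and apply Minkowski's inequality, using $\int|G_h(x,x')|\,dx\le2^dC_0$. The $L^2$ norm of this difference is at most $C(t/r)e^{-at/4}$.

By Efron–Stein, $\int g\Pi_t$ has standard deviation at most $Ctr^{-1/2}e^{-at/4}$. Integrating over $t$ gives $\operatorname{Var}\int g\rho^+\lesssim1/r$. Lemma 2 therefore applies with $B\lesssim n^{-s}$ and $U\lesssim1$. ∎

## Appendix F. Proof of the upper bound in Theorem 2

Put $\eta=h_0^\beta=r^{-s/(2s+1)}$, so that $h_0^{-d}=r\eta^2$. By choosing $c_*$ small and $n_0$ large, we can make $(L+1)\eta$ and $T\eta$ smaller than any prescribed constant. In particular, (D.1) applies for $h\le h_0$ and $t\le T$.

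For a polynomial in one or two variables, let $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the norms of its coefficient array. Factoring a difference of powers and using $\|PQ\|_\infty\le\|P\|_1\|Q\|_\infty$ gives
$$\|(P+Q)^r-P^r\|_\infty\le r\|Q\|_\infty(\|P\|_1+\|Q\|_1)^{r-1}. \tag{F.1}$$
Fix $x$ and $t\le T$.

**Means.** Let $\alpha(z)=\mathbb EA_j(z)=\sum_{\ell=0}^L\alpha_\ell z^\ell$. By (3.1),
$$0\le\alpha_0\le1-\frac{3at}{4r},\qquad |\alpha_\ell|\le C\,\frac{t\eta}r\,2^{-s\ell}\quad(\ell\ge1).$$
Since $L\eta$ is small, $\|\alpha(2^sz)\|_1\le1-at/(2r)$. Apply (F.1) with $P=\alpha_0$ and $Q=\alpha(2^sz)-\alpha_0$. This gives
$$|\mathbb E\Pi_{t,0}|\le e^{-at/4},\qquad |\mathbb E\Pi_{t,\ell}|\le Ct\,\eta\,2^{-s\ell}e^{-at/4}\quad(\ell\ge1). \tag{F.2}$$

The sum of $\mathbb E\Pi_{t,\ell}$ over all $\ell\ge0$ is $\alpha(1)^r=(1-tG_{h_L}p/r)^r$. We bound the terms with $\ell>L$ by (F.2), and then apply (D.1) and (3.2). Since $h_L^\beta=\eta2^{-sL}$, the result is
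$$B\lesssim\eta\,2^{-sL}+e^{-aT}=\eta\,2^{-sL}+\frac1{Kn}. \tag{F.3}$$

**Variances.** Let $\gamma(z,z')=\operatorname{Cov}(A_j(z),A_j(z'))$. For $\ell\le\ell'$, (3.1) gives
$$|\operatorname{Cov}(D_\ell,D_{\ell'})|\le2\sup|D_\ell|\;\mathbb E|D_{\ell'}|\lesssim h_\ell^{-d}.$$
The coefficients of $\gamma$ therefore satisfy $|\gamma_{\ell\ell'}|\le C(t^2\eta^2/r)\,2^{\min(\ell,\ell')}$.

By independence of the pilot points, $\operatorname{Var}\Pi_{t,\ell}$ is the coefficient of $z^\ell z'^\ell$ in
$$\big(\alpha(z)\alpha(z')+\gamma(z,z')\big)^r-\big(\alpha(z)\alpha(z')\big)^r.$$
Replace $(z,z')$ by $(z,z')/\sqrt2$. Let $P$ and $Q$ be the rescaled versions of $\alpha(z)\alpha(z')$ and $\gamma(z,z')$. The coefficients of $Q$ are at most $C(t^2\eta^2/r)\,2^{-|\ell-\ell'|/2}$ in absolute value. Hence
$$\|P\|_1\le1-\frac{at}{2r},\qquad \|Q\|_\infty\le\frac{Ct^2\eta^2}r,\qquad \|Q\|_1\le\frac{C(L+1)t^2\eta^2}r\le\frac{at}{4r}.$$
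The last step uses that $(L+1)\eta\cdot T\eta$ is small. Now (F.1) gives
$$\operatorname{Var}\Pi_{t,\ell}\le Ct^2\eta^2\,2^\ell e^{-at/8}.$$
Combining this with (F.2) and summing the geometric series,
$$\sum_{\ell=0}^L\sup_x\|\Pi_{t,\ell}(x)\|_{L^2}\le C(1+t)e^{-at/16}\big(1+2^{L/2}\eta\big). \tag{F.4}$$
The same argument with $r-1$ factors proves (F.4) for $\Pi^{-j}_{t,\ell}$. Integrating (F.4) over $t$ gives $\mathbb E\rho^\pm(x)^2\lesssim1+2^L\eta^2$.

**Integrated variance.** The identity $\sum_{\ell'\le L-\ell}D_{\ell'}=G_{h_{L-\ell}}$ gives
$$\sum_{\ell=0}^L\big(\Pi_{t,\ell}-\Pi^{-j}_{t,\ell}\big)(x)=-\frac tr\sum_{\ell=0}^L\Pi^{-j}_{t,\ell}(x)\,G_{h_{L-\ell}}(x,\tilde x_j).$$
Apply Minkowski's inequality and Efron–Stein as in Appendix E, now with (F.4). This yields $\operatorname{Var}\int g\rho^\pm\lesssim(1+2^L\eta^2)/r$. So we may take $U\lesssim1+2^L\eta^2$.

**Conclusion.** By Lemma 2 and (F.3), the risk is at most a constant times
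$$\eta^22^{-2sL}+\frac1{Kn}+\frac{2^L\eta^2}{Kn}.$$
Since $2^L\asymp(Kn)^{1/(2s+1)}$ and $\eta^2\asymp n^{-2s/(2s+1)}$, the first and third terms both have order $(Kn^2)^{-2s/(2s+1)}$. ∎

## Appendix G. Proof of Proposition 1

Let $N_c$ be a client's number of observations in category $c$.

Suppose $n\ge m$. If every category is present, give each point in category $c$ the weight $1/N_c$. Otherwise give all points weight zero. Then $\nu(p)=q$ for every positive $p$.

Now suppose $n<m$ and $\nu(q)=q$. Parametrize $p_c\propto e^{\sigma_c}$. At $\sigma=0$,
$$\frac{\partial\log\nu_c}{\partial\sigma_c}=\frac{\mathbb E[V_cN_c]}{\mathbb EV_c}-\frac{\mathbb E[WN_c]}{\mathbb EW}.$$
The first fraction is at least one, because $V_c>0$ implies $N_c\ge1$. The second fractions sum to $n$. So the Jacobian of $\sigma\mapsto\log\nu$ has trace at least $m-n$.

Because $p=\nu(p)$ is uniform at $\sigma=0$, this Jacobian equals the differential of $\nu$ composed with the orthogonal projection onto the tangent space. That space has dimension $m-1$. The differential therefore has operator norm at least $(m-n)/(m-1)$.

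For equality, give unit weights when the client's $n$ points lie in distinct categories, and zero weights otherwise. By symmetry $\nu(q)=q$. Each first fraction equals one, so the trace is exactly $m-n$. The differential commutes with all permutations of the categories, and is thus a multiple of the identity on the tangent space. That multiple is $(m-n)/(m-1)$. ∎
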